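# The Limits of Penalty-Based Model Selection in Smooth Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *penalty-based* rule chooses a classifier by weighing its number of training errors against a preference among classifiers that is fixed before the sample is seen. We determine, up to logarithmic factors, the best rate of convergence of such rules on two standard problems. The hypothesis classes, the measure of complexity and the trade-off are arbitrary, but ties must be broken independently of the sample. In both problems the label noise varies with the input, the input density is unknown but within a factor 2 of uniform, and error is measured in excess of the Bayes error. For samples of size $m$ we prove the following.

- Let the regression function on a $k$-dimensional box have smoothness $\beta>1$ and a regular decision boundary. Penalty-based rules attain the minimax exponent $2\beta/(2\beta+k)$ if and only if $\beta\le2$. For $\beta>2$ their best exponent is $4\beta/(5\beta+2k-2)$.
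- For $k\ge2$ and $\beta>2$, no method of choosing among polynomially many training error minimizers has a better exponent. This covers cross validation, data-dependent penalties, and an oracle that knows the true errors. The loss occurs on one fixed distribution at all large sample sizes.
- For logistic regression with one parameter, the best penalty-based exponent is $4/5$. Maximum likelihood attains exponent 1, and so does cross validation among suitable training error minimizers.

The hypothesis classes in our upper bounds are random and are not intended to be practical.

**Keywords:** model selection, complexity regularization, structural risk minimization, cross validation, plug-in classifiers, minimax rates

## 1. Introduction

A standard recipe for classification is to arrange hypotheses into classes of increasing complexity, minimize the training error in each class, and select one of the minimizers. Kearns, Mansour, Ng and Ron (1997) called a selection method *penalty-based* if it uses only the training error and the complexity. They found experimentally that retuning a penalty exchanges one weakness for another. They also constructed two problems on which no single penalty succeeds, although cross validation succeeds on both.

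Their theorem imposes the hypothesis classes on the learner. As they point out, it is also tuned to one sample size and relies on parity functions. One could therefore blame the failure on a poor notion of complexity or on an exotic problem. This paper asks what happens when both explanations are removed. On an ordinary problem, with complete freedom to design the classes and the penalty, can the recipe be made optimal?

Later work gives partial answers. Data-dependent penalties repair many defects of fixed ones (Bartlett, Boucheron, & Lugosi, 2002; Koltchinskii, 2006). Training error minimization has optimal or nearly optimal rates when smoothness is assumed only of the decision boundary (Mammen & Tsybakov, 1999; Tsybakov & van de Geer, 2005). When the regression function is smooth, plug-in classifiers have better guarantees (Audibert & Tsybakov, 2007), but a comparison of guarantees does not exclude a better penalty.

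The negative results we know of for binary classification concern a particular class (Kim & Pollard, 1990), particular penalties (Grünwald & Langford, 2007; Zhu & Srebro, 2025), or rules confined to a given set of hypotheses (Lecué, 2007; Bousquet et al., 2020). Results against arbitrary regularizers are known in stochastic convex optimization (Dauber et al., 2020) and multiclass learning (Asilis et al., 2024).

We show that the recipe loses a polynomial factor, and we determine the factor. The table lists exponents $e$ for rates $m^{-e}$, ignoring logarithms. The middle column is new in both directions.

| Problem | Known rate for training error minimization | Best penalty-based rule | Best algorithm |
|---|---|---|---|
| Logistic, one parameter | $2/3$ | $4/5$ | $1$ |
| Smoothness $1<\beta\le2$ | $\frac{2\beta}{3\beta+k-1}$ | $\frac{2\beta}{2\beta+k}$ | $\frac{2\beta}{2\beta+k}$ |
| Smoothness $\beta>2$ | $\frac{2\beta}{3\beta+k-1}$ | $\frac{4\beta}{5\beta+2k-2}$ | $\frac{2\beta}{2\beta+k}$ |

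The reason for the loss is that an example which two hypotheses both classify correctly cannot help a penalty-based rule choose between them. In smooth problems such examples carry information about the boundary. A rule can reach this information only through hypotheses that deliberately err where those examples lie.

### Outline of the Paper

Section 2 defines the rules and the two problems. Section 3 shows that on certain families of distributions a penalty-based rule succeeds with exponentially small probability. Section 4 derives the lower bounds. Section 5 constructs rules that match them. Section 6 separates cross validation from all penalty-based rules, and Section 7 concludes.

## 2. Definitions

A sample $S$ consists of $m$ independent examples $(x,y)\in X\times\{\pm1\}$ from a distribution $P$. We write $D$ for the input distribution and $g(x)=\mathbf E[y\mid x]$ for the *regression function*. The *excess error* of a classifier $h$ is its generalization error minus the Bayes error:

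$$\mathcal E(h)=\int_{\{h\neq\operatorname{sign}g\}}|g|\,dD .$$

Let $e_S(h)$ be the number of examples of $S$ that $h$ misclassifies.

A *penalty-based rule* consists of an indexed family of classifiers and a total order on pairs $(h,e)$ in which $(h,e)$ always precedes $(h,e+1)$. On sample $S$ it outputs the $h$ for which $(h,e_S(h))$ is least. We assume that this $h$ exists and depends measurably on $S$. The family and the order may depend on $m$ and on the problem. They may also be random, independently of $S$.

To recover the rules of Kearns et al., take classes $F_1\subseteq F_2\subseteq\cdots$ and a function $G$ increasing in its first argument. Order the pairs with $h\in F_d$ by $G(e/m,d/m)$, then by $d$, then by $e$, and then by a fixed order on $F_d$. Training error minimization over a single class is another special case.

Some condition on ties is necessary. Any algorithm, once altered on its training inputs, minimizes training error over the class of all functions. Under our convention, the lower bounds apply to every guarantee that is claimed for all minimizers.

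Both of our problems have inputs $x=(u,v)$ in $X=U\times[-1,1]$. Let $\mu$ be the uniform probability measure on $X$. **In both, $D$ is unknown and has density between $1/2$ and $2$ with respect to $\mu$.**

- **The smooth problem $\mathcal S$.** Here $U=[0,1]^{k-1}$ and $\beta>1$. We require $\|g\|_{C^\beta}\le L$ and $\partial g/\partial v\ge1/4$. For each $u$, the function $g(u,\cdot)$ must vanish at a point $b(u)\in[-1/4,1/4]$.
- **The logistic problem $\mathcal L_N$.** Here $U=\{1,\dots,N\}$ and $g(u,v)=\tanh(v-\theta_u)$ with $|\theta_u|\le1/4$. This is logistic regression with $N$ unknown intercepts. Again $\partial g/\partial v\ge1/4$, and we put $b(u)=\theta_u$.

The norm $C^\beta$ bounds the derivatives of order at most $\ell=\lceil\beta\rceil-1$, together with the $(\beta-\ell)$-Hölder constants of those of order $\ell$. The radius $L$ is any constant that is large enough in terms of $\beta$ and $k$. Unspecified constants may depend on $\beta$, $k$ and $L$, but not on $m$ or $N$. We set

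$$a^*=\frac{2\beta}{2\beta+k},\qquad a=\min\left\{a^*,\ \frac{4\beta}{5\beta+2k-2}\right\}.$$

Thus $a<a^*$ exactly when $\beta>2$.

The exponent $a^*$ is the plug-in exponent of Audibert and Tsybakov (2007) for margin parameter 1. It is also recovered in Section 5.

On $\mathcal L_N$, maximum likelihood has expected excess error $O(N/m)$. To see this, suppose category $u$ has $n_u\ge1$ examples. The sum $\sum_i(y_i-\tanh(v_i-\theta))$ over them has slope at least $n_u/4$ in $\theta$. At $\theta_u$ it has mean zero and variance at most $n_u$. The estimate therefore has mean squared error at most $16/n_u$. The excess error is $O(N^{-1}\sum_u(\hat\theta_u-\theta_u)^2)$, and $\mathbf E[1/(n_u+1)]\le2N/m$.

## 3. A Bound on the Success Probability of Penalty-Based Rules

The lower bounds use only the following property, which is related to the stability of compression schemes (Bousquet et al., 2020).

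**LEMMA 1** *Suppose a deterministic penalty-based rule outputs $h$ on $S$ and $h'$ on $S'$. If $e_{S'}(h)\le e_S(h)$ and $e_S(h')\le e_{S'}(h')$, then $h=h'$.*

**Proof:** In the order of the rule,

$$(h',e_{S'}(h'))\le(h,e_{S'}(h))\le(h,e_S(h))\le(h',e_S(h'))\le(h',e_{S'}(h')).$$

All of these pairs are therefore equal. □

We next build a cube of distributions in the manner of Assouad (1983). Away from the boundary, its members differ only in the frequency of examples that agree with the Bayes classifier. The use of apparently helpful changes to hide information recalls semi-random models (Blum & Spencer, 1995).

A *column* is a set $C_j=U_j\times[-1,1]$. Fix finitely or countably many disjoint columns. For each, fix numbers $0<w_j\le1/10$ and $W_j\in[2w_j,1]$, and a function $\phi_j:X\to[0,1]$. We require that $\phi_j$ vanish outside $C_j$, be even in $v$, and equal 1 on $U_j'\times[-w_j,w_j]$, where $U_j'$ occupies at least a fixed fraction $c_0$ of $U_j$. The *window* of $C_j$ is its part with $|v|\le W_j$.

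Let $s_j(v)$ be $v/W_j$ clipped to $[-1,1]$, and put

$$\Delta_j(x,y)=w_j\,\phi_j(x)\,(y+s_j(v)).$$

For a sign vector $\sigma$, let $P_\sigma$ have the following density with respect to $\mu$ times counting measure:

$$p_\sigma(x,y)=\frac1Z\cdot\frac{e^{yv}}{2\cosh v}\cdot\exp\Big(-\sum_j\sigma_j\Delta_j(x,y)\Big).\tag{1}$$

We record three properties.

**(a)** The regression function is $g_\sigma=\tanh(v-\sum_j\sigma_jw_j\phi_j)$.

**(b)** The reflection $(v,y)\mapsto(-v,-y)$ within $C_j$ reverses the sign of $\Delta_j$ and preserves the other factors in (1). Hence $Z$, the mass of each column, and the mass of each window do not depend on $\sigma$. Averaging over signs gives $1\le Z\le\cosh(1/5)$. The input density therefore lies in $[1/2,2]$.

**(c)** Outside the window, $\Delta_j(x,y)=0$ whenever $y=-\operatorname{sign}v$.

**LEMMA 2** *Consider $N$ of the columns, with common measure $\mu(C_j)=\tau$ and common parameters $w,W$ satisfying*

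$$m\tau Ww^2\le1/200.\tag{2}$$

*Draw their signs uniformly, keep all other signs fixed, and draw $S$ from $P_\sigma^m$. There is a constant $\xi>0$, depending only on $c_0$, such that the output $h$ of a learning algorithm satisfies*

$$\Pr\big[\mathcal E_\sigma(h)\le\xi N\tau w^2\big]\le0.8^N$$

*in each of the following cases:*

1. *The algorithm is a penalty-based rule and $w\le W^2$.*
2. *The algorithm is arbitrary and each of the $N$ functions $\phi_j$ vanishes outside its window.*

The proof combines a double sample (Vapnik & Chervonenkis, 1971) with a compression count (Littlestone & Warmuth, 1986). Given the double sample, the output is determined by the few columns in which it misclassifies an unused example, together with their signs.

**Proof:** By fixing its coins we may assume that the algorithm is deterministic. We regard $\sigma$ as an element of $\{\pm1\}^N$. Let $\mathcal H$ be the binary entropy, and choose $\alpha\in(0,1/4)$ with

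$$\mathcal H(2\alpha)+2\alpha+\mathcal H(\alpha)\le\log_21.1 .$$

Put $R=200^{1/\alpha}$ and $\xi=\min\{\alpha c_0/32,\ \alpha/(20R)\}$. Call $h$ *good for $\sigma$* if $\mathcal E_\sigma(h)\le\xi N\tau w^2$.

*Step 1: consequences of being good.* Suppose $\sigma_j\ne\sigma_j'$. On $U_j'\times[-w/2,w/2]$, the functions $g_\sigma$ and $g_{\sigma'}$ have opposite signs and magnitude at least $w/4$. This set has $\mu$-measure at least $c_0\tau w/2$, so it contributes at least $c_0\tau w^2/16$ to $\mathcal E_\sigma(h)+\mathcal E_{\sigma'}(h)$. Consequently,

$$h\text{ good for }\sigma\text{ and }\sigma'\quad\Longrightarrow\quad\sigma,\sigma'\text{ differ in at most }\alpha N\text{ places}.\tag{3}$$

In the $N$ columns and outside their windows, $g_\sigma$ has the sign of $v$ and magnitude at least $W/4$. Let $E_h$ be the part of this region where $h\ne\operatorname{sign}v$. If $h$ is good for $\sigma$, then

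$$\mu(E_h)\le8\xi N\tau w^2/W.\tag{4}$$

*Step 2: removing the information in the windows.* Define $Q_\sigma$ by replacing $p_\sigma$, inside each of the $N$ windows, with its average over the sign of that column. By (b), $Q_\sigma$ is a probability distribution. In window $j$ we have $dP_\sigma/dQ_\sigma=1-\sigma_j\tanh\Delta_j$, and $|\Delta_j|\le2w$. The windows have total mass at most $2N\tau W$, so

$$\chi^2(P_\sigma\|Q_\sigma)\le8N\tau Ww^2 .$$

By the Cauchy–Schwarz inequality and (2), every event $B$ satisfies

$$P_\sigma^m(B)\le e^{N/50}\sqrt{Q_\sigma^m(B)} .$$

We have $e^{1/50}\sqrt{0.6}<0.8$. By concavity of the square root, it is therefore enough to show that the output is good with probability at most $0.6^N$ when $S$ is drawn from $Q_\sigma^m$.

In case 2, $Q_\sigma$ does not depend on $\sigma$. By (3), any one hypothesis is good for at most $2^{\mathcal H(\alpha)N}\le1.1^N$ sign vectors. This settles that case, and we continue with case 1.

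*Step 3: a double sample.* Write

$$Q_\sigma=Q_0+\sum_{j=1}^NQ_{j,\sigma_j},$$

where the density of $Q_0$ is the pointwise minimum of the densities of the $Q_\sigma$, and $Q_{j,\pm}$ is supported on $C_j$. By (b), $Q_{j,+}$ and $Q_{j,-}$ have the same mass $q_j$. By (c), they are supported on examples outside the window with $y=\operatorname{sign}v$. Their densities are at most $2\sinh(2w)\le5w$.

Fill $m$ slots independently. With probability $1-\sum_jq_j$, a slot receives one example from the normalized $Q_0$. With probability $q_j$, it has *type $j$* and receives two independent examples, one from each of the normalized $Q_{j,+}$ and $Q_{j,-}$.

For each $\sigma$, form $S_\sigma$ by keeping the single examples and, in each slot of type $j$, the example from $Q_{j,\sigma_j}$. Then $S_\sigma$ has distribution $Q_\sigma^m$. Call the unused examples the *ghosts* of $\sigma$. Let $h_\sigma$ be the output on $S_\sigma$, and let $J_\sigma$ be the set of columns in which $h_\sigma$ misclassifies a ghost of $\sigma$.

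*Step 4: counting.* Fix the double sample. Suppose $J_\sigma=J_{\sigma'}$ and that $\sigma,\sigma'$ agree on this set. Then $S_{\sigma'}$ arises from $S_\sigma$ by substituting ghosts that $h_\sigma$ classifies correctly, and likewise with the roles reversed. Lemma 1 gives $h_\sigma=h_{\sigma'}$.

Call $\sigma$ *special* if $h_\sigma$ is good for $\sigma$ and $|J_\sigma|\le2\alpha N$. For special $\sigma$, the set $J_\sigma$ and the signs on it take at most $2^{(\mathcal H(2\alpha)+2\alpha)N}$ values. By (3), at most $2^{\mathcal H(\alpha)N}$ special vectors share one value. There are thus at most $1.1^N$ special vectors, and

$$\Pr[\sigma\text{ is special}]\le0.55^N.\tag{5}$$

*Step 5: a good hypothesis misclassifies few ghosts.* Let $n_j$ be the number of slots of type $j$, and call column $j$ *crowded* if $n_j>Rmq_j$. For any set $J$ of columns, the multinomial distribution satisfies

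$$\mathbf E\prod_{j\in J}n_j\le\prod_{j\in J}mq_j .$$

So all columns of $J$ are crowded with probability at most $R^{-|J|}$. The probability that more than $\alpha N$ columns are crowded is therefore at most $2^NR^{-\alpha N}=100^{-N}$.

Now condition on $\sigma$, the slot types and $S_\sigma$. This fixes $h_\sigma$, while each ghost of type $j$ still has the normalized distribution $Q_{j,-\sigma_j}$. Suppose $h_\sigma$ is good. By (4), the expected number of ghosts that it misclassifies in uncrowded columns is at most

$$Rm\cdot5w\cdot\frac{8\xi N\tau w^2}{W}\ \le\ 40R\xi N\cdot m\tau Ww^2\ \le\ \frac{\alpha N}{100}.$$

The first inequality uses $w\le W^2$ and the second uses (2). If also at most $\alpha N$ columns are crowded, Markov's inequality shows that $\sigma$ is special with conditional probability at least $0.99$. With (5),

$$\Pr[h_\sigma\text{ is good for }\sigma]\le0.55^N/0.99+100^{-N}\le0.6^N .\qquad\square$$

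Condition (2) continues to hold when $m$ is decreased. The lemma therefore also applies to a rule run on a subsample whose positions are fixed in advance. We allow such rules throughout the next section.

## 4. Limitations on Penalty-Based Rules and on Model Selection

Because the bound in Lemma 2 is exponentially small, we can apply it to many rules at once. The main example is the list $\tilde h_1,\dots,\tilde h_K$ of training error minimizers in classes $F_1,\dots,F_K$. A lower bound on $\min_d\mathcal E(\tilde h_d)$ applies to every method of selecting $d$, whatever information that method uses.

**THEOREM 1** *There is a constant $c>0$ such that the following hold for every $m$.*

1. *For every penalty-based rule there is $P\in\mathcal S$ under which its excess error is at least $cm^{-a}$ with probability at least $1/5$. The same holds for every learning algorithm with $a^*$ in place of $a$.*
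2. *Let $k\ge2$. For any $K$ penalty-based rules, with outputs $\tilde h_1,\dots,\tilde h_K$, there is $P\in\mathcal S$ under which, with probability at least $1/2$,*

$$\min_{d\le K}\mathcal E(\tilde h_d)\ \ge\ c\min\big\{m^{-a},\ (\ln2K)^{-2\beta/(k-1)}\big\}.\tag{6}$$

**Proof:** Fix an infinitely differentiable function $\phi:\mathbb R^k\to[0,1]$ that is even in its last coordinate, supported inside $(-1/2,1/2)^k$, and equal to 1 on $[-1/4,1/4]^k$. For an integer $n\ge1$, put $r=1/n$ and divide $U$ into $N=n^{k-1}$ cubes of side $r$, with centers $u_j$. Let

$$\phi_j(u,v)=\phi\big((u-u_j)/r,\ v/r\big),\qquad w=c_1r^\beta,\qquad\tau=r^{k-1},$$

where $c_1\le1/15$ is a small constant.

The functions $w\phi_j$ have disjoint supports and $C^\beta$ norm $O(c_1)$. Every signed sum of them therefore has norm $O(c_1)$. For $L$ large this gives $\|g_\sigma\|_{C^\beta}\le L$. For $c_1$ small it gives $\partial g_\sigma/\partial v\ge0.9/\cosh^2(1.1)>1/4$. The boundary lies in $|v|\le w$. Hence every $P_\sigma$ belongs to $\mathcal S$.

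With $W=r$ we are in case 2 of Lemma 2, and (2) holds whenever $n\ge m^{1/(2\beta+k)}$. With $W=\sqrt w$ we are in case 1, and (2) holds whenever $n\ge m^{2/(5\beta+2k-2)}$. So the lemma applies to all algorithms if $n\ge m^{a^*/(2\beta)}$, and to penalty-based rules if $n\ge m^{a/(2\beta)}$. Its error threshold is $\xi c_1^2n^{-2\beta}$.

Part 1 follows by taking the least admissible $n$ and a sign vector for which the success probability is at most its average. For part 2, take the least admissible $n$ that also satisfies $N\ge5\ln2K$. The probability that any of the rules succeeds is then at most $K\cdot0.8^N\le1/2$. □

The second term in (6) cannot be improved. By the implicit function theorem, the boundaries $b$ form a bounded set in $C^\beta([0,1]^{k-1})$. Such a set has a uniform $\delta$-net of size $\exp(O(\delta^{-(k-1)/\beta}))$ (Kolmogorov & Tikhomirov, 1959), and a boundary within $\delta$ of $b$ has excess error $O(\delta^2)$. Thus $K$ fixed classifiers attain the second term. To improve on the order $m^{-a}$, a list of classes must be so long that one could do as well by listing the possible answers without looking at any data.

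The distribution in Theorem 1 depends on $m$. At a logarithmic cost, one distribution serves for all sample sizes.

**THEOREM 2** *Let $k\ge2$, $\beta\ge2$ and $0<\nu<2(k-1)/(5\beta+2k-2)$. For each $m$, let a list of at most $\exp(m^\nu)$ penalty-based rules be given. There are $c>0$ and a single $P\in\mathcal S$ such that, almost surely, for all sufficiently large $m$, every rule on the $m$-th list has excess error at least $cm^{-a}/\ln^2m$.*

**Proof:** For each large integer $i$, put $r_i=2^{-2i/(5\beta+2k-2)}$. Pack the slab $1/(i+1)<u_1\le1/i$ with

$$N_i=\Omega\big(i^{-2}r_i^{-(k-1)}\big)$$

disjoint cubes of side $r_i$. On these cubes use the functions of the preceding proof, with $w=c_1r_i^\beta$ and $W=\sqrt w$.

Use all the slabs together in (1). The supports are disjoint, the $C^\beta$ norms are uniformly $O(c_1)$, and the derivatives of order at most $\ell$ tend to zero uniformly as $i\to\infty$. As before, every $P_\sigma$ belongs to $\mathcal S$.

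Draw all signs independently. For $2^{i-1}<m\le2^i$, condition on the signs outside slab $i$ and apply case 1 of Lemma 2. Condition (2) holds by the choice of $r_i$. The error threshold is $\Omega(i^{-2}r_i^{2\beta})=\Omega(m^{-a}/\ln^2m)$.

Some rule on the list succeeds with probability at most $\exp(m^\nu)\,0.8^{N_i}$. By the choice of $\nu$, these bounds have a finite sum over $m$. For almost every $\sigma$, the corresponding probabilities under $P_\sigma$ then have a finite sum, and the Borel–Cantelli lemma applies. □

The same phenomenon occurs in a parametric model.

**THEOREM 3** *There is an absolute constant $c>0$ with the following property. Let $m\ge N$, and let $K\le1.1^N$ penalty-based rules be given. There is $P\in\mathcal L_N$ under which, with probability at least $1/10$, all of them have excess error at least $c(N/m)^{4/5}$.*

**Proof:** Let each category be a column and let $\phi_j$ be its indicator. Take $w=(N/m)^{2/5}/15$ and $W=\sqrt w$. By (a) and (b), $P_\sigma\in\mathcal L_N$ with $\theta_j=\sigma_jw$. Condition (2) holds with $\tau=1/N$. By Lemma 2, the average probability that some rule has excess error at most $\xi w^2$ is at most $0.88^N$. □

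## 5. A Matching Bound on the Error of Penalty-Based Rules

We now show that the exponents of Section 4 are attained.

**THEOREM 4** *For each of the two problems and each $m\ge2$, there are random nested classes $F_1\subseteq\cdots\subseteq F_K$, independent of the sample, with the following property. Minimize the training error in each class, and select the $d$ that minimizes $e_S(\tilde h_d)+d/(2K)$. Then, for every distribution in the problem,*

$$\mathbf E\,\mathcal E(\tilde h_{\tilde d})=O\Big(\big(\ln^2m/m\big)^{a}\Big)\ \text{ on }\mathcal S,\qquad\mathbf E\,\mathcal E(\tilde h_{\tilde d})=O\Big(\big(N\ln^2m/m\big)^{4/5}\Big)\ \text{ on }\mathcal L_N .$$

*The expectation is over the sample and the classes.*

This rule simply selects the first class that fits the sample perfectly. Before the proof, we give an informal account of the exponent $4/5$. Locating a threshold to within $w$ requires label frequencies with relative accuracy $w$. This takes about $1/w^2$ examples, which are found within distance $W=1/(mw^2)$ of the threshold. We will see that a penalty-based rule can count them by erring deliberately on a set of measure $1/(mw)$. That costs $W/(mw)$, which equals $w^2$ when $w=m^{-2/5}$.

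### Answering queries at a price

We use a variant of statistical queries (Kearns, 1998). Put $\Lambda=\ln m$ and divide $X$ into at most $m$ columns. A *query procedure* runs for $T\le m$ rounds. In each round it chooses, for each column, a function $\psi:X\times\{\pm1\}\to[0,1/2]$ that vanishes outside that column. These choices depend only on the answers from earlier rounds. It receives a real answer to each query, and finally outputs a classifier.

Let $M=(m/T)\int\psi\,dP$. An answer $A$ to $\psi$ is *accurate* if

$$|A-M|\le C_0\Big(\sqrt{\Lambda M\|\psi\|_\infty}+\Lambda\Big),\tag{7}$$

where $C_0$ is a sufficiently large absolute constant. The *price* of $\psi$ is

$$\sum_y\int\psi(x,y)\,|g(x)|\,dD(x).$$

**LEMMA 3** *For every query procedure there is a rule of the form in Theorem 4 with the following property. Suppose $P$ has input density at most 2, and that on every run with accurate answers, the excess error of the output plus the total price is at most $\rho$. Then the rule has expected excess error at most $\rho+O(1/m)$.*

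The idea is that the position of the first random pattern to fit the sample measures how many examples the pattern had to fit. This resembles probabilistic counting (Flajolet & Martin, 1985). Manoj and Srebro (2023) use lists of random functions to fit noisy labels.

**Proof:** Divide $X$ into $m^3$ *cells* of equal $\mu$-measure. Give each cell an independent uniform *tag* in $\{1,\dots,T\}$. For every round, every column and every integer $n\ge1$, also give each cell an independent uniform number $\zeta\in[0,1]$.

The $n$-th *pattern* for a query $\psi$ in round $i$ is a partial classifier, defined only in cells with tag $i$. It assigns $-1$ to $x$ if $\zeta<1-e^{-\psi(x,+1)}$, and assigns $+1$ if $\zeta>e^{-\psi(x,-1)}$. These conditions are exclusive because $\psi\le1/2$. A pattern *fits* if it contradicts no example.

A *transcript* specifies an index $n\le\lceil m^3e^m\rceil$ for each query, in the order of asking. Answering each query with $\ln n$ determines a run of the procedure. It thus determines one pattern for each query and an output $h$. The patterns have disjoint domains, since they belong to different tags or different columns.

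The *block* of a transcript consists of the classifiers that extend all its patterns and that, outside the domains of those patterns, differ from $h$ at no more than $m$ points. Order the transcripts lexicographically, and let $F_d$ be the union of the first $d$ blocks. Members of one block agree almost everywhere, and we break ties within a block in favor of fewer exceptional points.

Except with probability $1/m$, the examples lie in distinct cells. In that case a block contains a classifier with no training errors exactly when all its patterns fit. The rule therefore selects the transcript that takes the first fitting pattern for each successive query, provided none of these indices exceeds the bound.

*Accuracy.* When the cells are distinct, the examples have independent tags and numbers $\zeta$. At a cost of $1/m$ in probability, we may analyze the experiment in which this always holds.

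Condition on the tags, on the examples with tags below $i$, and on the numbers used in earlier rounds. A query $\psi$ of round $i$ is then fixed, and the $m_i$ examples with tag $i$ are independent draws from $P$. Let $\Sigma$ be the sum of $\psi$ over them. Given these examples, the index $n$ of the first fitting pattern is geometric with success probability $e^{-\Sigma}$. A union bound for the lower tail and Markov's inequality for the upper tail give

$$\Pr\big[\,|\ln n-\Sigma|>3\Lambda\,\big]\le2m^{-3}.\tag{8}$$

Write $\bar\psi=\int\psi\,dP$. By Bernstein's inequality, except with probability $O(m^{-3})$,

$$|\Sigma-m_i\bar\psi|=O\Big(\sqrt{\Lambda m_i\bar\psi\|\psi\|_\infty}+\Lambda\Big),\qquad|m_i-m/T|=O\Big(\sqrt{\Lambda m/T}+\Lambda\Big).$$

Since $\bar\psi\le\|\psi\|_\infty\le1/2$, these estimates imply (7). There are at most $m^2$ queries. Hence, except with probability $O(1/m)$, all answers are accurate and all indices are within the bound.

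*Price.* The selected transcript depends only on the sample and on the random variables of the occupied cells. These cells have $D$-measure at most $2m^{-2}$. Conditionally on all this, a point $x$ in any other cell lies in the domain of the selected pattern for $\psi$ with probability at most $\sum_y\psi(x,y)$. So the patterns add, in conditional expectation, at most the total price plus $2m^{-2}$ to the excess error of $h$. □

### Locating the boundary

**Proof of Theorem 4:** We describe a query procedure with $T=\lceil C\Lambda\rceil$ rounds, for a large constant $C$.

On $\mathcal S$, the columns lie over cubes of side $r=1/n$, and we put

$$\tau=r^{k-1},\qquad w=r^\beta,\qquad W=\min\{r,\sqrt w\}.$$

We take the largest integer $n$ for which

$$m\tau Ww^2\ge\Lambda T.\tag{9}$$

On $\mathcal L_N$, the columns are the categories. We put $\tau=1/N$ and $W=\sqrt w$, and choose $w$ to give equality in (9). For this problem, read $r=0$ and $\beta=2$ below, and omit the coordinates $u$.

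In both cases the claimed bound is $O(w^2)$, and $w^2\ge1/m$. We may assume that $m$ is large and $w$ is below any fixed constant, since otherwise the claim is trivial. Then $r$ and $W$ are small and, because $\beta>1$, the ratio $W/w$ is large. Also $r^\beta\le w$, $W^\beta\le w$ and $W^2\le w$. We treat all columns in parallel and describe the work in one of them.

*Averages.* Let $B$ be a subset of the column, let $|\chi(x,y)|\le1$, and let $t\le1/2$ satisfy $m\mu(B)t^2\ge\Lambda T$. Put

$$\kappa=\frac{\Lambda T}{m\mu(B)t}\le t .$$

Query $\kappa$ times the positive and the negative part of $\chi\mathbf 1_B$. By (7), the two answers determine $\mu(B)^{-1}\int_B\chi\,dP$ to within $O(t)$. The price is

$$O\Big(\frac{\Lambda T}{mt}\,\sup_B|g|\Big).\tag{10}$$

*Start.* Cut the column into slabs of small constant height $\delta$. On each, estimate the average with $\chi=y$ and $t=\delta$, and select the slab whose estimate is least in absolute value.

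The function $g$ varies by $O(\delta+r)$ on each slab, and some slab meets the boundary. Since the input density is in $[1/2,2]$, it follows that $|g|=O(\delta+r)$ on the selected slab. Its middle height is therefore within $O(\delta+r)$ of $b$. We can thus locate $b$ to within any prescribed constant $V_0\le1/4$, in $O(1)$ rounds and at price $O(\Lambda T/m)$.

*Refinement.* Suppose we have a polynomial $b_0(u)$ of degree at most $\ell$ with $|b_0-b|\le V$ on the column, where $W\le V\le V_0$. Let $t\ge w$ be below a small constant. We claim that $O(1)$ rounds give such a polynomial $b_1$ with

$$|b_1-b|\le C_1(t+r^\beta+V^\beta),\qquad\text{at price }O\Big(\frac{\Lambda TV}{mt}\Big).\tag{11}$$

Let $B$ be the strip $|v-b_0(u)|\le2V$ in the column. It lies in $X$, has measure $2\tau V$ and diameter $O(r+V)$, and on it $|g|=O(V)$. Rescale $u$ and replace $v$ by $(v-b_0(u))/(2V)$. This maps $B$ onto a fixed cube with constant Jacobian. Let $\Phi$ be the vector of monomials of degree at most $\ell^2$ in the new coordinates.

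The Taylor polynomial of $g$ of degree $\ell$, at any point of $B$, has degree at most $\ell^2$ in the new coordinates. Hence

$$g=\Phi^{\mathsf T}z+O(r^\beta+V^\beta)\quad\text{on }B$$

for some vector $z$. This vector is bounded, because the polynomial is bounded on the cube. Put

$$\Gamma=\frac1{\mu(B)}\int_B\Phi\Phi^{\mathsf T}\,dD,\qquad\eta=\frac1{\mu(B)}\int_By\,\Phi\,dP .$$

The density bounds keep the eigenvalues of $\Gamma$ between positive constants, and $\eta=\Gamma z+O(r^\beta+V^\beta)$. By (9) and (10), we can estimate all entries of $\Gamma$ and $\eta$ to within $O(t)$ at the price stated in (11). For small $t$ the estimate $\hat\Gamma$ has a bounded inverse, so $\hat g=\Phi^{\mathsf T}\hat\Gamma^{-1}\hat\eta$ satisfies

$$\sup_B|\hat g-g|=O(t+r^\beta+V^\beta).$$

Among polynomials of degree at most $\ell$ whose graphs lie in $B$, let $b_1$ minimize $\sup_u|\hat g(u,b_1(u))|$. Since $b$ has bounded $C^\beta$ norm, its Taylor polynomial is within $O(r^\beta)\le V$ of $b$ and is one of the candidates. Therefore $|g(u,b_1(u))|=O(t+r^\beta+V^\beta)$. The bound $\partial g/\partial v\ge1/4$ now gives (11).

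*Iteration.* Choose $V_0$ small enough that $C_1V_0^{\beta-1}\le1/6$ and that $t=V_0/(6C_1)$ is allowed. Apply (11) with $t=V/(6C_1)$. Since $W/w$ is large, $t\ge w$ and $C_1r^\beta\le V/6$. The new error is thus at most $V/2$, and we continue with $\max\{V/2,W\}$ in place of $V$.

After $O(\ln(1/W))$ steps we reach $V=W$. By (9), $W\ge1/m$, so $T$ rounds suffice. Again by (9), the start and each of these steps cost $O(\Lambda T/(m\tau))=O(Ww^2)$, summed over the $1/\tau$ columns. Together they cost $O(w^2)$.

Finally, apply (11) once with $V=W$ and $t=w$. The resulting boundary is within $O(w)$ of $b$, so its classifier has excess error $O(w^2)$. Summed over the columns, the price of this step is

$$O\Big(\frac{\Lambda TW}{m\tau w}\Big)=O(W^2w)=O(w^2).$$

Lemma 3 completes the proof. □

An unrestricted algorithm can compute the sums $\Sigma$ directly and pays no price. On $\mathcal S$ it may therefore take $W=r$ for every $\beta$, and it obtains error $O((\ln^2m/m)^{a^*})$. With Theorems 1 and 4, this shows that $a^*$ is the optimal exponent among all algorithms and $a$ is the optimal exponent among penalty-based rules.

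## 6. A Bound on the Error of Cross Validation

Theorem 3 limits cross validation when the number of classes is at most $1.1^N$. For $N=1$ this leaves room for cross validation to outperform every penalty-based rule, and we show that it can. Hold-out cross validation minimizes the training error in each class on the first $m'=(1-\gamma)m$ examples. It then selects the minimizer with the fewest errors on the remaining examples.

**THEOREM 5** *Fix $\gamma\in(0,1)$. For each $m\ge2$ with $\gamma m$ an integer, there are random classes $F_1\subseteq\cdots\subseteq F_m$ and a tie-breaking order, independent of the sample, for which hold-out cross validation has expected excess error $O(\ln m/m)$ on every $P\in\mathcal L_1$. The implied constant depends only on $\gamma$.*

**Proof:** We may assume that $m$ is large. Let $\theta^*$ be the true parameter, let $t_1,\dots,t_m$ be an equally spaced grid on $[-1/4,1/4]$, and put $\omega=\sqrt{m\Lambda}$. Define

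$$Y(t)=\sum_{i\le m'}\big(y_i-\tanh(v_i-t)\big).$$

Its slope lies in $[m'/4,m']$. By Hoeffding's inequality, $|Y(\theta^*)|\le2\omega$ except with probability $2m^{-2}$.

For each $d$ and each $s=\pm1$, form patterns as in Lemma 3, with a single tag, for the query

$$\psi_{d,s}(v,y)=\frac{2+s\,(y-\tanh(v-t_d))}{8}.$$

Its sum over the training examples is $m'/4+sY(t_d)/8$. A *decoy* for $d$ extends one of these patterns with index at most $\exp(m'/4-\omega)$, and equals $+1$ elsewhere, apart from at most $m$ exceptional points.

Block $d$ contains the decoys for $d$, and also the classifier $\operatorname{sign}(v-t_d)$ with any set of at most $m$ exceptional points. Let $F_d$ be the union of the first $d$ blocks. Break ties in favor of later blocks, then decoys, then earlier patterns, and then fewer exceptional points. Almost surely each block contains a classifier with no training errors, so $\tilde h_d$ comes from block $d$.

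By (8), the following holds for all $d$, except with probability $O(1/m)$. The minimizer $\tilde h_d$ is a decoy if $|Y(t_d)|\ge9\omega$, and is not a decoy if $|Y(t_d)|\le7\omega$. In particular, the grid point nearest to $\theta^*$ does not yield a decoy. Moreover, whenever $\tilde h_d$ is not a decoy, $|t_d-\theta^*|\le44\omega/m'$, and its excess error is $O(\Lambda/m)$.

The choice of a decoy depends only on the occupied cells. In every other cell, independently, it equals $+1$ throughout with probability at least $e^{-1/2}$. Where $v\le-1/2$ we have $g\le-\tanh(1/4)$. By Chebyshev's inequality over the $m^3$ cells, a chosen decoy has excess error above a positive constant, except with probability $O(m^{-3})$.

Hoeffding's inequality on the held-out examples, with a union bound over the $m$ candidates, now shows that cross validation selects a decoy with probability $O(1/m)$. □

The construction shows what a test set adds. A class can report that its threshold is wrong by returning a poor hypothesis, which cross validation then discards. A penalty-based rule has to output whichever hypothesis wins.

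## 7. Conclusions

On the problems studied here, the handicap of penalty-based rules survives every choice of hypothesis classes and every measure of complexity. A specially designed penalty improves on the classical rates for training error minimization, and it attains the minimax exponent up to smoothness 2. Beyond that point it loses a polynomial factor. In two or more dimensions, the same loss affects every method that selects among polynomially many training error minimizers.

The lower bounds have definite limits. They use an unknown input distribution and a noise rate that varies with the input, so they do not address the constant noise rate in the experiments of Kearns et al. They do not cover classes or tie-breaking rules constructed from the sample, or combinations of several minimizers. Nor do they cover surrogate losses that distinguish among correctly classified examples. Indeed, Theorem 3 and the maximum likelihood bound of Section 2 show that the logistic loss has a statistical advantage which no penalty added to the training error can reproduce.
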